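# Denoising Score Matching CUSUM with Exact Scores Can Be Arbitrarily Slow at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based change point detection avoids likelihoods, which are rarely available for complex data. The DSM-CUSUM procedure of Zhou, Xie, Peng and Zhu learns scores on noisy data and evaluates them on clean observations, and its best noise level was left open. We show that, with exact scores, no level gives a delay within a bounded factor of the optimum. Any change between two finite Gaussian mixtures can be hidden by appending independent coordinates whose own change is arbitrarily small in Kullback–Leibler divergence, Fisher divergence and Wasserstein distance. This defeats every stopping rule that reads the clean statistic at a fixed number $m$ of adaptively chosen levels. We then determine what is possible when the observations are also perturbed. For log-concave pre-change densities and exact scores, the worst-case ratio to the optimal first-order delay is $\Theta(1+m^{-1}\log R)$, where $R\ge2$ bounds a scale-free combination of the three discrepancies. A CUSUM of denoising losses attains this order, and Gaussian mean shifts give the matching lower bound.

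## I. Introduction

In sequential change point detection, a data stream is monitored so that an alarm can be raised soon after its distribution shifts. The problem arises in quality control, epidemic surveillance and seismic monitoring. When both densities are known, the CUSUM procedure [2] is asymptotically optimal. At a mean time to false alarm of $\gamma$, its delay is about $(\log\gamma)/I$, where $I$ is the Kullback–Leibler (KL) divergence of the change [3], [4].

For complex data, scores are often easier to learn than densities. Zhou, Xie, Peng and Zhu [1] learn them by denoising score matching (DSM) [6] and accumulate the difference of two Hyvärinen scores [5]. In their procedure, DSM-CUSUM, noise is injected during training only, and the monitored observations are left clean. They bound the delay at a given threshold, describe a tradeoff between estimation error and perturbation error, and ask for the optimal noise level.

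In this paper, we ask how much any choice of level could achieve once false alarms are controlled. We give the detector exact scores and let it use several levels, chosen with full knowledge of the two distributions. The answer depends on where the scores are evaluated. At clean observations the worst-case loss is unbounded. At perturbed observations it is logarithmic in the range of scales of the change, provided the pre-change density is log-concave.

The paper makes three contributions. (*i*) For each $m$, we construct vanishingly small side changes that hide any change between finite Gaussian mixtures from all rules reading the exact clean statistic at $m$ levels. (*ii*) For log-concave pre-change densities with known scores, we give an explicitly calibrated CUSUM whose delay guarantee does not involve the dimension. (*iii*) We prove that this guarantee is optimal in the worst case, up to a constant, among detectors that read $m$ exact Hyvärinen or denoising-loss differences per observation.

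**Related work.** The Hyvärinen-score CUSUM is due to Wu et al. [7]. Moushegian et al. [8] add a matrix weight and study when it reproduces the likelihood ratio. The closest successor of [1] is the procedure of Adibi et al. [9], which perturbs each observation and integrates the statistic over noise levels. Its drift is a KL divergence, and its calibrated delay involves a distribution-dependent Cramér root. That work also shows that the noiseless statistic can be inefficient for anisotropic Gaussians. Our upper bound removes the unknown root in the log-concave case. Our second lower bound covers the exact-score versions of both the sampled and the quadrature procedures of [9].

Several ingredients come from other areas. Integrating denoising errors over all levels recovers log-likelihoods [10], and differences of denoising losses are the statistics used by diffusion classifiers [11]. Our false alarm argument is the one used for e-detectors [12]. The monotonicity of Fisher divergence under log-concavity appears in [13]. Zhang et al. [14] show that a statistic built from the null distribution alone misses some alternatives, whereas the statistic here is built from the true alternative as well. Query lower bounds for smoothed scores, and their connection with rational approximation, have been developed for sampling [15]–[17].

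## II. Problem Setup

Let $p_0\ne p_1$ be positive smooth densities on $\mathbb R^d$ with finite second moments. The observations $x_1,x_2,\ldots$ are independent, with $x_n\sim p_0$ for $n<\nu$ and $x_n\sim p_1$ for $n\ge\nu$. A stopping time $T$ is assessed by its average run length and its worst-case average detection delay,
$$
\mathrm{ARL}=\mathbb E_\infty[T],\qquad
\mathrm{WADD}=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].
$$
Here $\mathcal F_n$ contains the observations and the detector's private randomness up to time $n$.

Write $I=\mathrm{KL}(p_1\|p_0)$ and $D_F=\mathbb E_{p_1}\|\nabla\log p_1-\nabla\log p_0\|^2$, and assume both are finite. Let $W_2$ be the quadratic Wasserstein distance between $p_0$ and $p_1$. The *scale range* of the change is
$$
R(p_0,p_1)=\frac{W_2^2\,D_F}{4I^2}.
$$
For a Gaussian mean shift, it lies between $1$ and the condition number of the covariance.

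The *delay ratio* of a class $\mathcal D$ of detectors is
$$
\mathrm{DR}=\liminf_{\gamma\to\infty}\frac{I}{\log\gamma}\,
\inf\{\mathrm{WADD}(T):T\in\mathcal D,\ \mathrm{ARL}(T)\ge\gamma\}.
$$
The likelihood-ratio CUSUM has delay ratio one.

## III. Proposed Method

We first define the classes of detectors to which the lower bounds apply. We then describe the procedure that gives the upper bound.

### A. Preliminaries

We index noise levels by the variance $t=\sigma^2\ge0$. Let $p_{i,t}=p_i*\mathcal N(0,t\mathbf I)$ and $s_{i,t}=\nabla\log p_{i,t}$. For $t>0$, this score minimizes the population DSM loss [6]. With the Hyvärinen score $H(x;s)=\operatorname{div}s(x)+\frac12\|s(x)\|^2$, define
$$
\Delta_t(x)=H(x;s_{0,t})-H(x;s_{1,t}),\qquad
J(t)=\mathbb E_{p_{1,t}}\|s_{1,t}-s_{0,t}\|^2 .
$$
DSM-CUSUM with exact scores starts from $\mathcal S_0=0$, updates $\mathcal S_n=\mathcal S_{n-1}^++\Delta_t(x_n)$, and stops when $\mathcal S_n\ge\tau$.

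**Definition 1.** The following detectors know $p_0$ and $p_1$, but access $x_n$ only through queries made at time $n$. Each query, and the decision to stop, may depend arbitrarily on earlier answers and private randomness.

- A *clean $m$-query detector* reads $\Delta_t(x_n)$ at $m$ levels $t\ge0$.
- A *clean integrated detector* reads one value $\int\Delta_t(x_n)\,w(dt)$, where $w$ is a nonzero nonnegative measure with $\int(1+t)^{-2}w(dt)<\infty$.
- A *perturbed $m$-query detector* makes $m$ queries. In each it chooses $t\ge0$ and vectors $\xi,v$. It then reads $\Delta_t(x_n+\xi)$, or the average of this quantity over $\xi\sim\mathcal N(0,t\mathbf I)$, or the loss difference $\|s_{0,t}(x_n+\xi)+v\|^2-\|s_{1,t}(x_n+\xi)+v\|^2$.

We denote the delay ratios of these classes by $\mathrm{DR}^{\rm clean}_m$, $\mathrm{DR}^{\rm int}$ and $\mathrm{DR}^{\rm pert}_m$. The first class contains DSM-CUSUM at every level, including its recentered, truncated and nonlinearly transformed versions.

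### B. Proposed Method: Denoising Loss CUSUM

Fix levels $0=t_0<t_1<\dots<t_m$ and put $h_j=t_j-t_{j-1}$. Let $\widehat s_j$ be a model of $s_{1,t_j}$. The procedure, which we call DL-CUSUM, starts from $\mathcal S_0=0$ and treats each observation as follows.

1. Set $y_0=x_n$ and $y_j=y_{j-1}+\xi_j$, with independent $\xi_j\sim\mathcal N(0,h_j\mathbf I)$.
2. Compute
$$
\ell_n=\sum_{j=1}^m\frac{h_j}{2}\left(\Big\|s_{0,t_j}(y_j)+\frac{\xi_j}{h_j}\Big\|^2-\Big\|\widehat s_j(y_j)+\frac{\xi_j}{h_j}\Big\|^2\right). \tag{1}
$$
3. Update $\mathcal S_n=\mathcal S_{n-1}^++\ell_n$, and stop if $\mathcal S_n\ge\log\gamma$.

For $m=1$, the increment is $\sigma^2/2$ times the difference of the two training losses of [1], evaluated on the new observation.

## IV. Theoretical Analysis

This section gives the lower bound for clean evaluation, followed by matching bounds for perturbed evaluation. All proofs are in the Appendix. Gaussian mixtures are assumed to have nonsingular component covariances.

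**Theorem 1 (Lower bound with clean observations).** *Fix $m\ge1$. For each $\eta\in(0,1)$ there are positive smooth densities $r_0^\eta,r_1^\eta$, in a dimension depending on $m$ and $\eta$, such that $r_0^\eta$ is Gaussian,*
$$
\max\{\mathrm{KL}(r_1^\eta\|r_0^\eta),\ D_F(r_1^\eta\|r_0^\eta),\ W_2^2(r_1^\eta,r_0^\eta)\}\le5\eta,
$$
*and the following holds. For any two distinct finite Gaussian mixtures $p_0,p_1$, the change from $p_0\otimes r_0^\eta$ to $p_1\otimes r_1^\eta$ satisfies*
$$
\mathrm{DR}^{\rm clean}_m\to\infty\quad\text{and}\quad\mathrm{DR}^{\rm int}\to\infty\qquad\text{as }\eta\to0.
$$

The side change does not depend on the mixtures, and it alters $I$, $D_F$ and $W_2^2$ by at most $5\eta$. Hence no choice of $\sigma$ turns the delay bound of [1] into a first-order guarantee at a prescribed ARL that is locally bounded in these three quantities. That bound is stated at a fixed threshold and is not contradicted. The difficulty is the size of the threshold needed to control false alarms.

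The integrated case isolates the effect of clean evaluation. The noise-averaged integral $\int_0^\infty\mathbb E\,\Delta_t(x+\sqrt t Z)\,dt$, with $Z$ standard normal, equals the log-likelihood ratio [10]. The same integral at the clean point can carry arbitrarily little information.

**Remark.** A standard Gaussian vector in $\mathbb R^D$ has squared norm about $D$, while the noisy training points have squared norm about $(1+t)D$. A clean point is therefore of order $\sqrt D\,t/(1+t)$ standard deviations away from the training data in the radial direction. A small change coupled to the radius is amplified by this factor and drowns the signal. The amplification disappears at $t=0$ and fails to dominate the signal as $t\to\infty$. Two further Gaussian coordinates cover these ends.

**Theorem 2 (WADD with perturbed observations).** *Let $p_0$ be log-concave, and run DL-CUSUM with the exact pre-change scores.*

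*(i) For any levels and any models $\widehat s_j$, including models fitted online to earlier observations, $\mathrm{ARL}\ge\gamma$.*

*(ii) For fixed models, let $e_j=\mathbb E_{p_{1,t_j}}\|\widehat s_j-s_{1,t_j}\|^2$. If $\mu=\frac12\sum_jh_j[J(t_j)-e_j]>0$, then $\mathrm{WADD}\le(1+o(1))(\log\gamma)/\mu$ as $\gamma\to\infty$.*

*(iii) Let $\delta\in(0,1)$, $R=R(p_0,p_1)$ and $q=(4R/\delta^2)^{1/m}$. For some $u\in[0,1]$, the levels $t_j=(\delta I/D_F)\,q^{j-1+u}$ with exact scores give $\mu\ge(1-\delta)I/(1+\log q)$. Consequently,*
$$
\mathrm{DR}^{\rm pert}_m\le\frac1{1-\delta}\left(1+\frac1m\log\frac{4R}{\delta^2}\right).
$$

No shape constraint is placed on $p_1$. The perturbation and divergence errors of [1] do not appear, and the remaining error $e_j$ is exactly the excess DSM loss.

**Theorem 3 (Lower bound with perturbed observations).** *For every $m\ge1$ and $R>1$, there is a Gaussian mean shift, in a sufficiently large dimension, with $R(p_0,p_1)\le R$ and*
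$$
\mathrm{DR}^{\rm pert}_m\ge\max\left\{1,\frac{\log R}{7m}\right\}.
$$

**Corollary 1.** *Let $R\ge2$, and take suprema over all dimensions and all pairs with $p_0$ log-concave and $R(p_0,p_1)\le R$. For every $m\ge1$,*
$$
\sup\mathrm{DR}^{\rm clean}_m=\infty,\qquad
\max\left\{1,\frac{\log R}{7m}\right\}\le\sup\mathrm{DR}^{\rm pert}_m\le2+\frac{2\log(16R)}m .
$$

The second statement combines Theorem 3 with Theorem 2 at $\delta=1/2$. For the first, apply Theorem 1 to the change from $\mathcal N(0,1)$ to $\mathcal N(1,1)$. The resulting pre-change law is Gaussian, and the scale range tends to one. These same pairs have $J(1)\ge1/4$ and $I\to1/2$, so DL-CUSUM with the single level $\sigma=1$ has delay ratio at most $4+o(1)$.

## V. Analytical Examples

We give two Gaussian examples that can be worked out in closed form.

### A. A Planar Change

The unmodified DSM-CUSUM already fails in two dimensions. For $0<\varepsilon<1/2$, let
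$$
p_0=\mathcal N\big(0,\operatorname{diag}(1,\varepsilon)\big),\qquad
p_1=\mathcal N\big((0,\varepsilon^2),\operatorname{diag}(1-\varepsilon,\varepsilon)\big).
$$
As $\varepsilon\to0$, we have $I\sim\varepsilon^2/4$ and $R(p_0,p_1)\to2$. With $\alpha=1/(1+t)$ and $\beta=1/(1-\varepsilon+t)$,
$$
\Delta_t(x,y)=\beta-\alpha+\frac{\alpha^2-\beta^2}{2}x^2+\frac{\varepsilon^2(y-\varepsilon^2/2)}{(\varepsilon+t)^2}.
$$

If $t\ge2\varepsilon$, then $\mathbb E_{p_0}\Delta_t\ge\frac{\varepsilon t}{2(1+t)^3}-\frac{\varepsilon^4}{2t^2}>0$, so $\mathrm{ARL}=O(\tau)$. Wald's identity gives $\mathrm{WADD}\ge\tau/\mathbb E_{p_1}\Delta_t^+$, so the delay grows at least linearly in $\gamma$.

If $t<2\varepsilon$, the last term is Gaussian with variance at least $\varepsilon/81$, and the change moves its mean by at most $\varepsilon^2$. Coupling $x=z$ with $x=\sqrt{1-\varepsilon}\,z$ moves the quadratic term by $O(\varepsilon^2)z^2$. By convexity, the two laws of $\Delta_t$ have KL divergence $O(\varepsilon^3)$. Lemma 1 in the Appendix then gives a delay ratio of $\Omega(1/\varepsilon)$.

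Thus DSM-CUSUM has delay ratio $\Omega(1/\varepsilon)$ at every fixed level. Since $J(1)\ge\varepsilon^2/8$, DL-CUSUM at $\sigma=1$ has delay ratio at most $4+o(1)$.

### B. Mean Shifts

Consider a mean shift $\mu$ with covariance $\operatorname{diag}(\lambda_k)$ of condition number $\kappa$. Here $\Delta_t$ is Gaussian, with opposite means before and after the change. DSM-CUSUM therefore has delay ratio $\mathbb E g^2/(\mathbb Eg)^2$, where $g=\lambda/(\lambda+t)^2$ and $\lambda_k$ has weight proportional to $\mu_k^2/\lambda_k$. By Kantorovich's inequality, this is at most $(1+\omega)^2/(4\omega)$ with $\omega=\max g/\min g$.

At $t=0$ we have $\omega=\kappa$, and the worst direction gives a ratio of about $\kappa/4$ for large $\kappa$. At $t=\sqrt{\lambda_{\min}\lambda_{\max}}$ we have $\omega\le(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, so the ratio is at most $(1+o(1))\sqrt\kappa/16$ in every direction. Noise injection can therefore help even when there is no estimation error.

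## VI. Conclusion

We have shown that, even with exact scores, tuning the noise level cannot make DSM-CUSUM uniformly competitive with the likelihood-ratio CUSUM. Neither can any rule based on a fixed number of its clean statistics. Perturbing the observations removes this obstruction for log-concave pre-change densities. In that class, order $\log R$ queries per observation are necessary and sufficient for a bounded worst-case delay ratio.

The results have several limitations. They are first order in $\log\gamma$, and we do not quantify the dimensions in Theorems 1 and 3. The lower bounds concern the exact scalar statistics of Definition 1, and do not cover detectors that read full score vectors or use deliberately misspecified scores. Extending Theorem 2 to multimodal or estimated pre-change distributions is left open.

## Appendix: Detailed Proofs for Section IV

We first establish six technical lemmas and then prove Theorems 1–3 in order. A *transcript* is the record of private randomness, queries and answers for one observation.

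We use the log-Sobolev, Talagrand and Herbst inequalities [18]. If $\pi\propto e^{-V}$ and $V(y)-\|y\|^2/(2h)$ is convex, then for all $\pi'$ and $v$,
$$
\mathrm{KL}(\pi'\|\pi)\le\frac h2D_F(\pi'\|\pi),\qquad
W_2^2(\pi',\pi)\le2h\,\mathrm{KL}(\pi'\|\pi),\qquad
\mathbb E_\pi e^{\langle v,y-\mathbb E_\pi y\rangle}\le e^{h\|v\|^2/2}. \tag{2}
$$

The first lemma is a version of the classical information bound [3], [4].

**Lemma 1.** *Suppose that, for every allowed strategy, the post-change transcript has KL divergence at most $\iota>0$ from the pre-change transcript. Then $\mathrm{DR}\ge I/\iota$.*

*Proof.* Let $\mathrm{ARL}\ge\gamma$ with $\gamma$ large, and put $n=\lceil(\log\gamma)^2\rceil$ and $w=\mathrm{WADD}$. We may assume $w\le(\log\gamma)/\iota$. There is a $\nu\in\{1,n+1,2n+1,\dots\}$ with $\mathbb P_\infty(T\ge\nu)>0$ and
$$
\mathbb P_\infty(T<\nu+n\mid T\ge\nu)\le n/\gamma .
$$
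Otherwise $\mathbb P_\infty(T>kn)<(1-n/\gamma)^k$ for all $k\ge1$, which gives $\mathrm{ARL}<\gamma$.

Condition on $\{T\ge\nu\}$. The history before $\nu$ has the same law under $\mathbb P_\nu$ and $\mathbb P_\infty$. By the chain rule, the records up to time $\min(T,\nu+n-1)$ have KL divergence at most $\iota w$. By Markov's inequality, $T<\nu+n$ has conditional $\mathbb P_\nu$-probability at least $1-w/n$. Data processing gives
$$
\iota w\ge(1-w/n)\log(\gamma/n)-\log2=(1-o(1))\log\gamma .\qquad\square
$$

**Lemma 2.** *Let $z$ be a standard Gaussian vector, and let the answer to a query $q$ be $\langle a_q,z\rangle+b_q^i$ under hypothesis $i\in\{0,1\}$. Suppose that for any $m$ queries there is a vector $c$ with $\|c\|\le\beta$ and $\langle a_q,c\rangle=b_q^1-b_q^0$ for each of them. Then the two transcripts of any adaptive $m$-query strategy have KL divergence at most $\beta^2/2$ and total variation distance at most $\beta/2$.*

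*Proof.* Let $a_j^\perp$ be the component of the $j$th query vector orthogonal to the earlier ones. Given the earlier answers, the $j$th answer is Gaussian with variance $\|a_j^\perp\|^2$ under both hypotheses. Its two means differ by $\langle a_j^\perp,c\rangle$, for any $c$ solving the first $j$ equations. If $a_j^\perp=0$, the answer is the same under both hypotheses.

By the chain rule, the KL divergence is $\frac12\mathbb E\sum_j\langle a_j^\perp/\|a_j^\perp\|,c\rangle^2$, summed over nonzero $a_j^\perp$. We may take $c$ to solve all $m$ equations. Bessel's and Pinsker's inequalities finish the proof. $\square$

For Theorem 1 we put $\rho=1/(1+t)$ and define the *curve* of a pair of densities at $x$ by
$$
F(\rho;x)=\rho^{-2}\Delta_t(x).
$$
Curves add over independent coordinates, as do KL, $D_F$ and $W_2^2$. Let $\mathcal H$ be the Sobolev space $H^m[0,1]$, which embeds continuously in $C^{m-1}[0,1]$.

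**Lemma 3.** *(a) For two finite Gaussian mixtures, $F$ extends smoothly to $[0,1]\times\mathbb R^d$.*

*(b) The change from $\mathcal N(0,\lambda)$ to $\mathcal N(\theta\sqrt\lambda,\lambda)$ has $\mathrm{KL}=\theta^2/2$, $D_F=\theta^2/\lambda$ and $W_2^2=\theta^2\lambda$. Its curve at $x=\sqrt\lambda z$ is $\theta(z-\theta/2)\varphi_\lambda$, where*
$$
\varphi_\lambda(\rho)=\frac{\lambda}{(1+(\lambda-1)\rho)^2},\qquad\varphi_\lambda(0)=\lambda,\quad\varphi_\lambda(1)=1/\lambda .
$$

*Proof.* A component with covariance $\Sigma$ has smoothed covariance $\rho^{-1}((1-\rho)\mathbf I+\rho\Sigma)$. Hence $\log p_{i,t}(x)-\frac d2\log\rho$ is smooth on $[0,1]\times\mathbb R^d$. Its Taylor expansion at $\rho=0$ is
$$
\text{const}+\rho\left(-\tfrac12\|x\|^2+\text{affine in }x\right)+\rho^2\cdot\text{smooth}.
$$
Therefore $H(x;s_{i,t})=-d\rho+\rho^2\cdot\text{smooth}$, and subtraction gives (a). Part (b) follows by direct calculation from $s_{i,t}(x)=-(x-i\theta\sqrt\lambda)/(\lambda+t)$. $\square$

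**Lemma 4 (Amplification).** *Fix an integer $k\ge1$ and $\eta,A>0$. There is a sequence of pairs of positive smooth densities, indexed by $N$, with standard Gaussian pre-change laws and the following properties. For large $N$, each of KL, $D_F$ and $W_2^2$ is at most $\eta$. Under the pre-change law, the centered curve converges in distribution in $\mathcal H$ to*
$$
A'Z\rho^k(1-\rho)+\Gamma',
$$
*where $A'\ge A$ and $Z$ is standard normal and independent of $\Gamma'$.*

*Proof.* Let $w=(z,y)\in\mathbb R\times\mathbb R^D$ be standard Gaussian, and let $\psi_k$ be the orthonormal Hermite polynomial of degree $k$. Define
$$
P(w)=\psi_k(z)\frac{\|y\|^2-D}{\sqrt{2D}},\qquad
Q=1+\varepsilon P+\varepsilon^2P^2\ge\frac34,\qquad
\varepsilon^2=\frac{\eta}{2(k+2)N}.
$$
Then $\mathbb EP=0$, $\mathbb EP^2=1$ and $\mathbb E\|\nabla P\|^2=k+2$. Take $N$ independent blocks, each with likelihood ratio $Q/(1+\varepsilon^2)$. By dominated convergence,
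$$
D_F=\frac{N}{1+\varepsilon^2}\,\mathbb E\frac{\|\nabla Q\|^2}{Q}\to\frac\eta2 .
$$
The other two discrepancies are bounded by (2).

For a polynomial $g$, write $\langle g\rangle=\mathbb E_\xi\, g(\rho w+\sqrt{1-\rho}\,\xi)$ with $\xi$ standard Gaussian. This is a polynomial in $(\rho,w)$. The smoothed likelihood ratio of one block is proportional to $\langle Q\rangle\ge3/4$, and $s_{0,t}(w)=-\rho w$. Writing $\nabla^2$ for the Laplacian and using $\nabla\langle g\rangle=\rho\langle\nabla g\rangle$, the curve of one block is
$$
F=\frac{w\cdot\langle\nabla Q\rangle-\langle\nabla^2Q\rangle}{\langle Q\rangle}+\frac{\|\langle\nabla Q\rangle\|^2}{2\langle Q\rangle^2}
=\varepsilon G+\varepsilon^2E_\varepsilon,
$$
where $G=w\cdot\langle\nabla P\rangle-\langle\nabla^2P\rangle$.

The remainder $E_\varepsilon$ is a polynomial in $(\varepsilon,\rho,w)$ divided by $\langle Q\rangle^2$. Hence $\|E_\varepsilon\|_{\mathcal H}\le C(1+\|w\|)^C$ for $\varepsilon\le1$, with $C=C(k,D,m)$. The centered remainders, summed over blocks, have mean squared $\mathcal H$-norm $O(N\varepsilon^4)\to0$.

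It remains to examine $G=\rho^{-2}(\rho\,w\cdot\nabla-\nabla^2)\langle P\rangle$. We have $\langle P\rangle=U(z)V(y)/\sqrt{2D}$, where $U=\rho^k\psi_k+(\text{terms of lower degree})$ and $V=\rho^2\|y\|^2-\rho D$. The $\psi_k$-coefficient of $(\rho z\partial_z-\partial_z^2)U$ is $k\rho^{k+1}$. Moreover, $(\rho\,y\cdot\nabla-\nabla^2)V=2\rho V$ and $\mathbb EV=-D\rho(1-\rho)$. Thus
$$
\mathbb E[G\,\psi_k(z)]=-(k+2)\sqrt{D/2}\;\rho^k(1-\rho).
$$

Since $G$ takes values in a finite-dimensional space of polynomials in $\rho$, the multivariate central limit theorem applies to the block sums of $(G-\mathbb EG,\,-\psi_k(z))$. Regressing the first component of the Gaussian limit on the second gives the stated form, with $A'=\frac12\sqrt{\eta(k+2)D}$. Choose $D$ so that $A'\ge A$. $\square$

The next lemma collects known facts about the heat flow (see [13]), with a short proof.

**Lemma 5.** *Let $p_0$ be log-concave and $I(t)=\mathrm{KL}(p_{1,t}\|p_{0,t})$. Then $J$ is nonincreasing, $I(a)-I(b)=\frac12\int_a^bJ$ for $0\le a<b$, and $I(t)\le W_2^2/(2t)$.*

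*Proof.* Let $h=b-a$, and let $\pi_i$ be the conditional law of $y'\sim p_{i,a}$ given $y=y'+\mathcal N(0,h\mathbf I)$. Its mean is $y+hs_{i,b}(y)$, by Tweedie's formula. Convolution preserves log-concavity, so $\pi_0$ satisfies (2).

The chain rule gives $I(a)-I(b)=\mathbb E_{y\sim p_{1,b}}\mathrm{KL}(\pi_1\|\pi_0)$. Also, $\nabla\log(\pi_1/\pi_0)=s_{1,a}-s_{0,a}$, and the Wasserstein distance is at least the distance between the means. Thus (2) yields
$$
\tfrac h2J(b)\le I(a)-I(b)\le\tfrac h2J(a).
$$
This proves monotonicity, and refining partitions gives the integral. The last claim follows from joint convexity of KL under an optimal coupling of $p_0$ and $p_1$. $\square$

**Lemma 6.** *Let $g(u)=\sum_{j=1}^mw_je^u/(e^u+t_j)^2$ with $w_j\in\mathbb R$ and $t_j\ge0$. For every $L>0$,*
$$
\left(\int_0^Lg\right)^2\le\frac{2\pi^2}{3}\,m\int_0^Lg^2 .
$$

*Proof.* We use the finite rank of the divided-difference kernel of a rational function, an idea going back to Löwner [20]. On $[0,L]^2$, let
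$$
\mathcal K(u,v)=\sum_jw_j\frac{e^{u/2}}{e^u+t_j}\cdot\frac{e^{v/2}}{e^v+t_j}
=\frac{\int_v^ug}{2\sinh((u-v)/2)} .
$$
This symmetric kernel has rank at most $m$ and diagonal $g$. The Cauchy–Schwarz inequality for its eigenvalues gives $(\int_0^L g)^2\le m\iint\mathcal K^2$.

For $r=u-v>0$ we have $(\int_v^ug)^2\le r\int_v^{v+r}g^2$. Integrating over $v\in[0,L-r]$ gives at most $r^2\int_0^Lg^2$. Hence
$$
\iint\mathcal K^2\le\int_0^\infty\frac{r^2\,dr}{2\sinh^2(r/2)}\int_0^Lg^2=\frac{2\pi^2}{3}\int_0^Lg^2 .\qquad\square
$$

### Proof of Theorem 1

The side change has three independent parts, built in Steps 1–3. In these steps, its coordinates follow the pre-change law.

*Step 1: Nearby curves give nearby transcripts.* Take $m$ coordinates as in Lemma 3(b), with $\lambda_i=1+i/m$ and $\theta^2=\eta/m$. They contribute at most $2\eta$ to each discrepancy. The random part of their curve is $M=\theta\sum_iz_i\varphi_{\lambda_i}$.

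We claim that there is $C_0=C_0(m,\eta)$ such that, for all $g,g'\in\mathcal H$ and every clean $m$-query or integrated strategy,
$$
\mathrm{TV}\big(\text{transcript of }g+M,\ \text{transcript of }g'+M\big)\le C_0\|g-g'\|_{\mathcal H}. \tag{3}
$$

For $m$ point queries, by Lemma 2 it suffices to solve
$$
\theta\sum_ic_i\varphi_{\lambda_i}(\rho_j)=(g-g')(\rho_j),\qquad j=1,\dots,m,
$$
with $\|c\|\le2C_0\|g-g'\|_{\mathcal H}$, uniformly over distinct nodes $\rho_j\in(0,1]$. Repeated nodes may be replaced by new ones. Rewrite the system in divided differences. Its matrix $\Phi_{ji}=\varphi_{\lambda_i}[\rho_1,\dots,\rho_j]$ has bounded entries, and each right-hand side is at most $\|g-g'\|_{C^{m-1}}$ in absolute value.

Let $B_{ji}=(1+(\lambda_i-1)\rho_j)^{-1}\in[\frac12,1]$. The identities of Borchardt [19] and Cauchy state that
$$
\det[B_{ji}^2]=\det B\cdot\operatorname{per}B,\qquad
|\det B|=\prod_{i<l}|\lambda_l-\lambda_i|\prod_{j<l}|\rho_l-\rho_j|\prod_{i,j}B_{ji},
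$$
where $\operatorname{per}$ is the permanent. Passing to divided differences divides the determinant by $\prod_{j<l}(\rho_l-\rho_j)$. So $|\det\Phi|$ is bounded below uniformly in the nodes, and Cramer's rule gives the required bound on $c$.

An integrated query reads the integral of the curve against a finite nonnegative measure. Since $\varphi_{\lambda_1}\ge1/2$, its single equation has a solution with $\|c\|\le2\|g-g'\|_\infty/\theta$. This proves (3).

*Step 2: The endpoints.* Add two coordinates as in Lemma 3(b), with variances $\Lambda=4\eta^{-5}$ and $1/\Lambda$, and with $\theta_*^2=\eta/\Lambda$ in place of $\theta^2$. They contribute at most $2\eta$ to each discrepancy.

Let $\mathcal B=\{f:\|f\|_{C^{m+1}[0,1]}\le1/\eta\}$, which is relatively compact in $\mathcal H$. For $f\in\mathcal B$, solve
$$
a\Lambda+b/\Lambda=f(0),\qquad a/\Lambda+b\Lambda=f(1).
$$
Then $|a|,|b|\le2/(\eta\Lambda)=\eta\theta_*$, and the residual $f-a\varphi_\Lambda-b\varphi_{1/\Lambda}$ vanishes at $0$ and $1$.

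*Step 3: The interior.* The polynomials $\rho^k(1-\rho)$, $k\ge1$, span a dense subspace of $\{g\in\mathcal H:g(0)=g(1)=0\}$. Orthogonal projections onto the span of the first $K$ of them converge uniformly on the relatively compact set of residuals. Hence there are $K$ and $C_1$ such that every $f\in\mathcal B$ has a decomposition, linear in $f$,
$$
f=a\varphi_\Lambda+b\varphi_{1/\Lambda}+\sum_{k=1}^Kc_k\rho^k(1-\rho)+e,\qquad\|c\|\le C_1,\quad\|e\|_{\mathcal H}\le\eta/C_0. \tag{4}
$$

For each $k\le K$, add the pair from Lemma 4 with budget $\eta/K$ and amplitude $A_k\ge C_1/\eta$. The full side curve is now $M+\bar\Gamma_N+\Gamma_N$. Here $\bar\Gamma_N$ is deterministic, and $\Gamma_N$ is independent of $M$ and converges in distribution to
$$
\Gamma=\theta_*Z_+\varphi_\Lambda+\theta_*Z_-\varphi_{1/\Lambda}+\sum_{k=1}^KA_kZ_k\rho^k(1-\rho)+\Gamma'.
$$
The $Z$'s are independent standard normals, independent of $\Gamma'$.

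By Skorokhod's representation theorem, we can fix $N$ so large that some coupling satisfies
$$
\mathbb E\min\{1,C_0\|\Gamma_N-\Gamma\|_{\mathcal H}\}\le\eta \tag{5}
$$
and the budgets in Lemma 4 are met. This defines $r_0^\eta$ and $r_1^\eta$. Each discrepancy is at most $5\eta$, and nothing so far depends on $p_0,p_1$.

*Step 4: Total variation.* Let $f_i$ be the curve of the pair $(p_0,p_1)$ at a sample from $p_i$, with the two samples independent. Put $f=f_1-f_0$. By Lemma 3(a), $\mathbb P(f\notin\mathcal B)\to0$ as $\eta\to0$.

Fix a strategy. We pass from its post-change transcript to its pre-change transcript, bounding the cost of each move in total variation.

- Replacing the law of the side coordinates by $r_0^\eta$ costs at most $\sqrt{5\eta/2}$, by Pinsker's inequality.
- Replacing $\Gamma_N$ by $\Gamma$ costs at most $\eta$, by (3) and (5).
- Condition on $(f_0,f_1)$ with $f\in\mathcal B$. By (4), $f_1+\Gamma$ is $f_0+e+\Gamma$ with the $Z$'s shifted by $(a/\theta_*,\,b/\theta_*,\,(c_k/A_k)_k)$. This vector has norm at most $\sqrt3\,\eta$, so removing the shift costs at most $\eta$.
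- Removing $e$ costs at most $\eta$, by (3). Restoring $\Gamma_N$ costs at most $\eta$.

Uniformly over strategies, the two transcripts are therefore within total variation distance
$$
\delta_\eta=\mathbb P(f\notin\mathcal B)+4\eta+\sqrt{5\eta/2}\to0 .
$$

*Step 5: KL divergence.* For $\zeta\ge1$ and $u>0$,
$$
u\log u-u+1\le\zeta|u-1|+u(\log u-\zeta)^+ .
$$
For $u\le1$ this follows from $u\log u\le0$. For $1\le u\le e^\zeta$, the left side is at most $(u-1)\log u$. For $u\ge e^\zeta$, it reduces to $\zeta\le u-1$.

The likelihood ratio of the transcript is a conditional expectation of the likelihood ratio of the observation. The function $u(\log u-\zeta)^+$ is convex, so Jensen's inequality bounds the transcript's KL divergence by
$$
2\zeta\delta_\eta+\mathbb E_{p_1}\Big(\log\frac{p_1}{p_0}-\zeta\Big)^++\mathbb E_{r_1^\eta}\Big(\log\frac{r_1^\eta}{r_0^\eta}\Big)^+ .
$$
The last term is at most $\mathrm{KL}(r_1^\eta\|r_0^\eta)+\mathrm{TV}(r_1^\eta,r_0^\eta)$, which tends to zero. Also, $\mathrm{KL}(p_1\|p_0)$ is finite for Gaussian mixtures. Letting $\eta\to0$ and then $\zeta\to\infty$ shows that the transcript's KL divergence tends to zero, uniformly over strategies.

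The product change has KL divergence at least $\mathrm{KL}(p_1\|p_0)>0$, so Lemma 1 completes the proof. $\square$

### Proof of Theorem 2

(*i*) With $v_j=\widehat s_j(y_j)-s_{0,t_j}(y_j)$, the $j$th term of (1) equals
$$
\big\langle v_j,\ y_{j-1}-y_j-h_js_{0,t_j}(y_j)\big\rangle-\tfrac{h_j}2\|v_j\|^2. \tag{6}
$$
Condition on the past, which fixes the models. Before the change, the law of $y_{j-1}$ given $y_j,\dots,y_m$ depends only on $y_j$. As in Lemma 5, it has mean $y_j+h_js_{0,t_j}(y_j)$ and satisfies (2) with $h=h_j$. The exponential of (6) therefore has conditional mean at most one. Integrating out $y_0,y_1,\dots$ in turn gives $\mathbb E_\infty[e^{\ell_n}\mid\mathcal F_{n-1}]\le1$.

Let $V_0=0$ and $V_n=(1+V_{n-1})e^{\ell_n}$. Then $V_n-n$ is a supermartingale, and $V_n\ge e^{\mathcal S_n}$ for $n\ge1$. If $\mathbb E_\infty T<\infty$, optional stopping and Fatou's lemma give $\mathbb E_\infty T\ge\mathbb E_\infty V_T\ge\gamma$.

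(*ii*) After the change, $y_{j-1}$ has conditional mean $y_j+h_js_{1,t_j}(y_j)$. The terms in (6) are integrable, because $e_j<\infty$, $J(t_j)\le D_F$ and $s_{1,t_j}\in L^2(p_{1,t_j})$. The mean of (6) is
$$
h_j\,\mathbb E\big[\langle v_j,s_{1,t_j}-s_{0,t_j}\rangle-\tfrac12\|v_j\|^2\big]=\tfrac{h_j}2[J(t_j)-e_j].
$$
Whatever the past, $\mathcal S_n\ge\sum_{k=\nu}^n\ell_k$, and this sum is a random walk with drift $\mu$. By the elementary renewal theorem, its mean passage time over $\log\gamma$ is $(1+o(1))(\log\gamma)/\mu$.

(*iii*) Put $a=\delta I/D_F$ and $b=W_2^2/(\delta I)$. Lemma 5 gives $I(a)\ge(1-\delta/2)I$ and $I(b)\le\delta I/2$. Hence $b>a$ and $\frac12\int_a^bJ\ge(1-\delta)I$. Since $b/a=q^m$ and $h_j\ge(1-1/q)t_j$, averaging over $u$ gives
$$
\int_0^1\frac12\sum_jh_jJ(t_j)\,du\ge\frac{1-1/q}{\log q}\cdot\frac12\int_a^bJ\ge\frac{(1-\delta)I}{1+\log q}.
$$
The last step uses $q\ge1+\log q$. Some $u$ attains at least this average. With exact scores, DL-CUSUM is a perturbed $m$-query detector, so (*i*) and (*ii*) give the bound on the delay ratio. $\square$

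### Proof of Theorem 3

Let $L=\log R$. For $k=1,\dots,d$, put $u_k=kL/d$, $\lambda_k=e^{u_k}$ and $\mu_k=\sqrt{\lambda_k/d}$. Take
$$
p_0=\mathcal N(0,\operatorname{diag}(\lambda_k)),\qquad p_1=\mathcal N(\mu,\operatorname{diag}(\lambda_k)).
$$
Then $I=1/2$, $D_F\le1$ and $W_2^2\le R$, so $R(p_0,p_1)\le R$.

Here $s_{1,t}-s_{0,t}$ is constant and $\Delta_t$ is affine. Every perturbed query at level $t$ is therefore equivalent to reading $\Delta_t(x)$. By Lemma 3(b), under $p_i$ this equals $\langle a_t,z+i\theta\rangle$ plus a known constant, where $z$ is standard Gaussian and
$$
\theta=d^{-1/2}(1,\dots,1),\qquad(a_t)_k=d^{-1/2}\frac{\lambda_k}{(\lambda_k+t)^2}.
$$
In Lemma 2, take $c$ to be the projection of $\theta$ onto the span of the $m$ query vectors. Then
$$
\|c\|^2\le\sup_g\frac{\big(d^{-1}\sum_kg(u_k)\big)^2}{d^{-1}\sum_kg(u_k)^2}, \tag{7}
$$
where $g$ ranges over the functions in Lemma 6 for which the denominator is nonzero.

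We now replace the sums by integrals, uniformly in $g$. With $\rho_j=1/(1+t_j)$, each $g$ has the form
$$
g(u)=\frac{P(e^u)}{\prod_j(\rho_je^u+1-\rho_j)^2},\qquad\deg P\le2m-1.
$$
On $[0,L]$, the denominator lies in $[1,e^{2mL}]$, and its derivative is bounded uniformly in the levels. All norms on polynomials of bounded degree are equivalent, so
$$
\|g\|_\infty+\|g'\|_\infty\le C(m,L)\,\|g\|_{L^2[0,L]}.
$$
Consequently, over all $g$ of unit $L^2$ norm, the two averages in (7) converge uniformly to $L^{-1}\int_0^Lg$ and $L^{-1}$ as $d\to\infty$.

By Lemma 6 and $2\pi^2/3<7$, the right side of (7) is at most $7m/L$ for large $d$. Lemma 2 then bounds the KL divergence of every transcript by $7m/(2L)=7mI/L$. It is also at most $I$, by data processing. Lemma 1 gives the theorem. $\square$
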